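\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\Ev}{\mathsf{Ev}}

\begin{document}
\title{Trainable Depth of Quantum Optimization Algorithms:\\ Matching Bounds without a Gaussian Process Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Approximate Optimization Algorithm (QAOA) is useful only at depths where good angles can be found. Song et al.\ obtained efficient training of $n$-qubit circuits up to depth $\tilde O(\sqrt{\log n})$ by modelling the objective as a Gaussian process sample and assuming local 1-designs. We analyze the QAOA objective itself, with neither assumption. If the light cones at depth $p$ have size at most $\Lambda$, Bayesian optimization with a polynomial kernel reaches error $\epsilon$ using $(2p\Lambda)^{O(p)}\poly(n,1/\epsilon)$ shots and classical operations, under arbitrary single-qubit noise. Thus depth $O(\sqrt{\log n/\log d})$ is trainable on every graph of maximum degree $d$, and depth $O(\log n/\log\log n)$ is trainable on lattices. We prove unconditionally that black-box training needs $\Lambda^{\Omega(p)}$ shots, so both depths are optimal among Hamiltonians with exponential and polynomial light cones, respectively. Even when the instance is known, training unweighted Maximum Cut of maximum degree three at depth $p\le\log n$ is as hard as 3-SAT with $\Theta(p^2)$ clauses. Both lower bounds persist under weak Pauli noise.
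\end{abstract}
\maketitle

\section{Introduction}
A variational quantum algorithm prepares a parameterized state and leaves the choice of parameters to a classical optimizer. The standard example for combinatorial problems is the Quantum Approximate Optimization Algorithm (QAOA)~\cite{FGG}, whose depth-$p$ circuit has $2p$ angles. Its objective is non-convex, and the search for good angles is part of its running time. This raises a basic question: \emph{up to what depth can globally near-optimal angles be found with resources polynomial in the number $n$ of qubits?}

Song et al.~\cite{Song} approached this question through Bayesian optimization (BO). They model the objective as a sample of a Mat\'ern Gaussian process and assume that the circuit blocks contain local 1-designs. Their main theorem gives constant error $\epsilon$ after $\poly(n^{1/\epsilon^2})$ iterations when $p\le\tilde O(\sqrt{\log n})$. For Maximum Cut on regular graphs of constant degree, under Pauli noise of strength $1/\poly(n)\le q\le n^{-1/\sqrt{\log n}}$, they obtain depth $O(\log n/\log(1/q))$. They leave lower bounds open. Since their success probability is taken over the prior, it gives no guarantee for a specified instance, and their iteration count omits the cost of maximizing the acquisition function. For the objective itself, Sakos et al.~\cite{Sakos} recently gave a polynomial-time approximation scheme at constant depth.

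We determine the worst-case cost of training in terms of the depth $p$ and the light-cone size $\Lambda$.
\begin{enumerate}
\item BO trains every instance at total cost $(2p\Lambda)^{O(p)}\poly(n,1/\epsilon)$ (Theorem~\ref{thm:upper}). This gives depth $O(\sqrt{\log n})$ at bounded degree and $O(\log n/\log\log n)$ on lattices, even at inverse-polynomial error.
\item Black-box training needs $\Lambda^{\Omega(p)}$ shots (Theorem~\ref{thm:black}). This unconditional bound matches the upper bound up to a constant in the exponent.
\item For unweighted Maximum Cut on a known graph, training is as hard as 3-SAT with $\Theta(p\log\Lambda)$ clauses (Theorem~\ref{thm:white}). This holds for every degree bound $d\ge3$.
\item The upper bound holds at every noise strength, and the lower bounds hold for $q\le1/\Lambda$ (Theorem~\ref{thm:noise}). In the noisy setting of Ref.~\cite{Song}, this raises the trainable depth from $O(\log n/\log(1/q))$, a constant when $q=1/\poly(n)$, to $O(\sqrt{\log n})$.
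\end{enumerate}
The upper bound combines known tools. The main new ingredient is a graph construction for the lower bounds, in which the angles of ordinary QAOA write $\Theta(p\log\Lambda)$ freely chosen bits into a cut.

Section~\ref{sec:qaoa} fixes notation and Section~\ref{sec:bo} describes the optimizer. Sections~\ref{sec:one} and~\ref{sec:two} state the noiseless and noisy results, and Section~\ref{sec:disc} compares them with earlier work. Complete proofs are in the appendices. Throughout, $\log$ has base two.

\section{Quantum Approximate Optimization Algorithm}\label{sec:qaoa}
Let $H_1=\sum_a h_a$, where each clause $h_a$ is a real diagonal operator on a nonempty set $S_a$ of qubits. Let $W$ be an upper bound on $\sum_a\|h_a\|$, and let $H_2=\sum_iX_i$. The circuit $U(\theta)$ applies $e^{-i\theta_{j,1}H_1}$ and then $e^{-i\theta_{j,2}H_2}$, for $j=1,\dots,p$. The objective is
\[
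f(\theta)=\langle+|^{\otimes n}U(\theta)^\dagger H_1U(\theta)|+\rangle^{\otimes n},\qquad\theta\in\mathcal D=[0,2\pi]^{2p}.
\]
The \emph{optimization error} of $\theta$ is $\max_{\mathcal D}f-f(\theta)$. A \emph{shot} runs the circuit once and returns the measured bit string and its energy. For Maximum Cut on a graph $G$, we take $H_1=C_G=\sum_{uv\in E(G)}(I-Z_uZ_v)/2$, whose value on a string $\sigma$ is $\cut_G(\sigma)$.

\begin{definition}[Light-cone size]
Put $S_a^0=S_a$, and let $S_a^{r+1}$ be the union of all clause supports that meet $S_a^r$. The light-cone size at depth $p$ is at most $\Lambda\ge1$ if, for every $a$,
\[
|S_a^p|\le\Lambda\qquad\text{and}\qquad\sum_{a':\,S_{a'}\subseteq S_a^p}\|h_{a'}\|\le\Lambda .
\]
\end{definition}

For Maximum Cut with maximum degree $d\ge2$, one may take $\Lambda=\min\{d^{p+1},n^2\}$. For $k$-local clauses of norm at most one, with each qubit in at most $d$ clauses, one may take $\Lambda=(kd)^{p+1}$. Bounded finite-range interactions on a lattice of fixed dimension have $\Lambda=\poly(p)$.

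\section{Optimizing QAOA with a Polynomial Kernel}\label{sec:bo}
We use the upper confidence bound method~\cite{Srinivas}, as Ref.~\cite{Song} does, with a different kernel. The Gaussian process only defines the algorithm: $f$ is not assumed to be drawn from it. For a target error $0<\epsilon\le W$ and failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\lceil100(p^2\Lambda+\log(W/\epsilon))\rceil,\qquad T=\ell^{2p+1},\qquad B=(2\ell)^pW,\\
\lambda=(\epsilon/8B)^2,\qquad M=\lceil512\,TW^2\epsilon^{-2}\ln(2T/\delta)\rceil .
\end{gathered}
\end{equation}

\subsection{Gaussian Process}
Write $x_k=\theta_k/\pi-1$ for $k=1,\dots,2p$, and let $\mathsf T_j$ be the $j$th Chebyshev polynomial. Define the features
\[
\phi_\alpha(\theta)=\ell^{-p}\prod_{k=1}^{2p}\mathsf T_{\alpha_k}(x_k),\qquad\alpha\in\{0,\dots,\ell-1\}^{2p},
\]
so that $\|\phi(\theta)\|_2\le1$. Use prior mean zero, kernel $\phi(\theta)^{\mathsf T}\phi(\theta')$ and noise parameter $\lambda$. After observations $y_s$ at points $\theta^{(s)}$, $s\le t$, let $\Phi_t$ have rows $\phi(\theta^{(s)})^{\mathsf T}$ and put $A_t=\lambda I+\Phi_t^{\mathsf T}\Phi_t$. The posterior mean and variance are
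\[
\mu_t(\theta)=\phi(\theta)^{\mathsf T}A_t^{-1}\Phi_t^{\mathsf T}y,\qquad
\sigma_t^2(\theta)=\lambda\,\phi(\theta)^{\mathsf T}A_t^{-1}\phi(\theta).
\]

\subsection{Acquisition Function}
The acquisition function is $\mathrm{UCB}_t=\mu_{t-1}+2B\sigma_{t-1}$.

\medskip\noindent\textbf{Algorithm 1.} For $t=1,\dots,T$, choose $\theta^{(t)}$ maximizing $\mathrm{UCB}_t$ over $\mathcal D$ to within $\epsilon/4$, and let $y_t$ be the mean energy of $M$ shots at $\theta^{(t)}$. Return the queried point with the largest $y_t$.

\section{Main Results I: Trainable Depth of the Noiseless QAOA Circuit}\label{sec:one}
\subsection{Analyticity of the Noiseless Objective Function}
\begin{lemma}\label{lem:an}
If the light-cone size is at most $\Lambda$, then $f$ extends to an entire function on $\mathbb C^{2p}$ with $|f(\theta)|\le W\exp(2\Lambda\|\operatorname{Im}\theta\|_1)$.
\end{lemma}
\begin{proof}[Proof Sketch]
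Each clause sees only the parts of $H_1$ and $H_2$ inside its light cone, and these have norm at most $\Lambda$. See Appendix~\ref{app:an}.
\end{proof}

\subsection{Depths That Can Be Trained}
\begin{theorem}\label{thm:upper}
For every $H_1$ with light-cone size at most $\Lambda$, Algorithm 1 has optimization error at most $\epsilon$ with probability at least $1-\delta$ over the measurement outcomes. Its total number of shots is
\[
(2p\Lambda)^{O(p)}\poly(W/\epsilon,\log(1/\delta)).
\]
For rational data, its classical work, including maximization of the acquisition function, obeys the same bound up to a polynomial in the bit length of $W$, $\epsilon$ and the measured energies.
\end{theorem}
\begin{proof}[Proof Sketch]
By Lemma~\ref{lem:an}, $f$ is uniformly close to the span of the features. A determinant bound yields a step with small posterior variance, and that step is nearly optimal. Maximizing the acquisition function is a semialgebraic problem in $2p+1$ variables. See Appendix~\ref{app:upper}.
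\end{proof}

For $W/\epsilon\le\poly(n)$, the cost is therefore polynomial whenever $p\log(2p\Lambda)=O(\log n)$. In particular, it is polynomial for
\begin{equation}\label{eq:depths}
p=O\Big(\sqrt{\log n/\log d}\Big)\ \text{ if }\Lambda\le d^{p+1},\qquad
p=O(\log n/\log\log n)\ \text{ if }\Lambda\le\poly(p).
\end{equation}

\subsection{Depths That Cannot Be Trained}
Both lower bounds rest on the following construction. We write $\bar x$ for the bitwise complement of $x$.

\begin{lemma}[Writing a cut with few angles]\label{lem:write}
There is an integer $C\ge1$ with the following property. Let $d\ge3$, $b\ge1$ and $1\le m\le2^b$ be integers. Let $G_0$ be a graph of maximum degree at most three on $N$ vertices, where $1\le N\le mb$. In time $2^{O(b)}$ one can construct a simple graph $G$ of maximum degree at most $d$, integers $\kappa$ and $L\ge1$ with
\[
g:=|V(G)|+|E(G)|\le CLN\le2^{Cb},
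\]
and maps $z^1,\dots,z^L$ from cuts of $G$ to cuts of $G_0$, each reading $3N$ bits, such that:
\begin{enumerate}
\item[(a)] Every cut $\sigma$ satisfies $\cut_G(\sigma)\le\kappa+\sum_l\cut_{G_0}(z^l(\sigma))$.
\item[(b)] For every $x\in\{0,1\}^N$ and $p\ge C(m+b/\log d)$, there are angles $\theta^x\in\mathcal D$ at which the output $\sigma$ of QAOA for $C_G$ always gives equality in (a). With probability at least $1-1/(32N)$, it also satisfies $z^l(\sigma)\in\{x,\bar x\}$ for all $l$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
Degree parities and echo sequences let the two global generators address a constant number of vertex classes exactly. A clock turns this control into a circuit simulation with constant overhead in depth. The simulated circuit reads $b$ digits from each of $m$ angles and writes them into copies of $G_0$. All auxiliary edges can be cut optimally whatever the circuit has computed. See Appendix~\ref{app:write}.
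\end{proof}

Fix $c=1/(100C)$. Call $(n,d,p,\Lambda)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
d\ge3,\qquad p\ge c^{-2},\qquad(2p)^{1/c}\le\Lambda\le\min\{d^p,n\}.
\end{equation}
A \emph{black-box trainer} knows a family of instances and learns about the given member only through shots at adaptively chosen points of $\mathcal D$. Its computation is unrestricted. BO with any kernel and acquisition function chosen for the family is an example.

\begin{theorem}\label{thm:black}
For all admissible parameters there is a finite family of $n$-qubit Hamiltonians, with $W\le n$ and light-cone size at most $\Lambda$, with the following property. Every black-box trainer that reaches error at most $1$ with probability at least $2/3$ on each member needs at least $\Lambda^{c^2p/16}$ shots.

Each member consists of idle qubits and disjoint copies of one block. The block is an unweighted Maximum Cut Hamiltonian of maximum degree at most $d$, plus one weighted clause on at most $3p\log\Lambda$ bits.
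\end{theorem}
\begin{proof}[Proof Sketch]
Take $G_0$ edgeless and let a weak clause reward one hidden string. Near-optimal angles must write that string, while a shot reveals almost nothing about it. See Appendix~\ref{app:lower}.
\end{proof}

Thus the worst-case shot complexity is $\Lambda^{\Theta(p)}$, up to factors polynomial in $n$, throughout the admissible range. Both depths in Eq.~\eqref{eq:depths} are consequently optimal under the stated conditions on $\Lambda$. Indeed, let $3\le d\le n$ and $p\le n^c/2$. If $p=\omega(\sqrt{\log n/\log d})$, take $\Lambda=\min\{d^p,n\}$. If $p=\omega(\log n/\log\log n)$, take $\Lambda=(2p)^{1/c}$. In each case the parameters are admissible for large $n$, and $n^{\omega(1)}$ shots are needed.

The next theorem removes the extra clause and applies to trainers that know the instance.

\begin{theorem}\label{thm:white}
There is a constant $c_1>0$ with the following property. Given admissible parameters and a 3-CNF formula with at most $c_1p\log\Lambda$ clauses, one can construct in time $\poly(n)$ an unweighted $n$-vertex graph with maximum degree at most $d$ and light-cone size at most $\Lambda$. If the formula is satisfiable, then one shot at any depth-$p$ angles with optimization error at most $cn/(p\log\Lambda)$ yields a satisfying assignment with probability at least $3/4$, after polynomial-time decoding.
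\end{theorem}
\begin{proof}[Proof Sketch]
Encode the formula in $G_0$. By part (b) of Lemma~\ref{lem:write}, some angles nearly reach the maximum cut of $G$. By part (a), all angles that do so reveal a maximum cut of $G_0$. See Appendix~\ref{app:lower}.
\end{proof}

For example, take $d=3$, $\Lambda=2^p$ and $p=\lfloor(\log n)^{1/2+\alpha}\rfloor$ with $0<\alpha\le1/2$. A polynomial-time quantum trainer at this depth, even with error $cn/\log^2n$, would solve 3-SAT with $N$ clauses in quantum time $2^{O(N^{1/(1+2\alpha)})}$. Unless such an algorithm exists, the exponent $1/2$ in the trainable depth is optimal already for unweighted graphs of maximum degree three.

\section{Main Results II: Trainable Depth of the Noisy QAOA Circuit}\label{sec:two}
\begin{definition}[Local noise]
After each of the $2p$ blocks, every qubit passes through a single-qubit channel that does not depend on $\theta$. The resulting objective is $\tilde f$, and optimization error refers to $\tilde f$. The noise is \emph{Pauli of strength at most $q$} if the channel is the same everywhere and applies each of $X,Y,Z$ with probability at most $q$, and the identity otherwise.
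\end{definition}

\subsection{Analyticity of the Noisy Objective Function}
\begin{lemma}\label{lem:an2}
Lemma~\ref{lem:an} holds for $\tilde f$ under arbitrary local noise.
\end{lemma}
The proof is in Appendix~\ref{app:an}.

\subsection{Trainable Depth under Noise}
\begin{theorem}\label{thm:noise}
Theorem~\ref{thm:upper} holds under arbitrary local noise, which the algorithm need not know. Theorems~\ref{thm:black} and~\ref{thm:white} hold under Pauli noise of strength at most $q\le1/\Lambda$.
\end{theorem}
Appendices~\ref{app:upper} and~\ref{app:lower} treat the noisy and noiseless cases together.

Hence depth $O(\sqrt{\log n})$ is trainable on all graphs of constant degree, at every noise strength. Now suppose that $q\le n^{-1/\sqrt{\log n}}$, which covers the whole range of Ref.~\cite{Song}. Then $\Lambda=2^{\sqrt{\log n}}$ satisfies $q\le1/\Lambda$, and it is admissible for every polylogarithmic $p=\omega(\sqrt{\log n})$ and large $n$. So in that range too, the black-box threshold for Hamiltonians with light-cone size $2^{O(p)}$ is $\Theta(\sqrt{\log n})$.

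\section{Discussion}\label{sec:disc}
Three lines of earlier work bear on these results:
\begin{enumerate}
\item convergence guarantees and the analytic structure of the objective;
\item computational hardness of training;
\item universal computation under global control.
\end{enumerate}

On the first, Ref.~\cite{Song} is the closest work. Its noiseless theorem has no restriction on the degree, but it concerns a random model of the objective. Theorem~\ref{thm:upper} replaces that model by a checkable property of the instance. Theorem~\ref{thm:black} with $d=\Lambda=n$ shows that some such property is needed as soon as the depth is unbounded. Ref.~\cite{Sakos} approximates the optimal value for a constant number of parameters and integer spectral differences, and extracts parameters under a flat-extension condition. For QAOA, Theorem~\ref{thm:upper} allows growing depth, real weights and noise, and it returns angles. The light-cone argument is from Ref.~\cite{FGG}. The bandwidth bound behind Lemma~\ref{lem:an} appears in Ref.~\cite{Band}, where it is used to evaluate gradients. Finite-dimensional kernels adapted to a circuit were proposed in Refs.~\cite{Smith,Nicoli,Arceci}, and our analysis of the optimizer is the usual confidence-bound argument~\cite{Srinivas} with a small model error.

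On the second, Bittel and Kliesch~\cite{BK} proved NP-hardness of training with specially designed generators, and they already packed many variables into one angle. Koh et al.~\cite{Koh} proved hardness of local optimization for variational circuits. Rajakumar et al.~\cite{Raj} gave numerical evidence of barriers at logarithmic depth. Theorem~\ref{thm:white} uses the standard mixer and unweighted Maximum Cut, and it quantifies the depth at which hardness begins.

On the third, universality of QAOA-type dynamics with suitably weighted Hamiltonians is due to Lloyd~\cite{Lloyd} and Morales et al.~\cite{Morales}. Repeated splitting of the mixer by neighbour parities is due to Mao et al.~\cite{Mao}, who work with Lie algebras and also give a cut-preserving reduction to graphs on which the splitting is complete. Lemma~\ref{lem:echo} is an exact, constant-depth form of their splitting. We also borrow digit-wise phase estimation~\cite{Kitaev}, parallel phases and parity expansions with fan-out~\cite{HS,TT}, and the hybrid argument for search~\cite{BBBV}.

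\section{Conclusion}
Up to polynomial factors, the worst-case cost of black-box training of depth-$p$ QAOA is $\Lambda^{\Theta(p)}$ in the admissible range, and Bayesian optimization attains it. For exponentially growing light cones, the threshold depth is $\Theta(\sqrt{\log n})$, with no probabilistic assumption on the landscape. For polynomially growing light cones it is $\Theta(\log n/\log\log n)$.

These are asymptotic worst-case statements, and the constants are far from practical. Our hard graphs are neither regular graphs nor lattices. For pure Maximum Cut our lower bound is a reduction from 3-SAT, since the unconditional bound uses one wide clause per block. Removing that clause, treating regular graphs, and finding the threshold at constant noise strength remain open.

\appendix
\section{Related Definitions and Tools}\label{app:tools}
For a vertex set $S$ and an edge set $F$, write $X[S]=\sum_{v\in S}X_v$ and $ZZ[F]=\sum_{uv\in F}Z_uZ_v$. Let $E(S,S')$ be the set of edges between disjoint sets $S$ and $S'$. Let $\odd(S)$ be the set of vertices with an odd number of neighbours in $S$. Global phases are ignored. Since $C_G$ and $H_2$ have integer spectra and angles may be zero, any product of $k$ operators of the forms $e^{itX[V(G)]}$ and $e^{itZZ[E(G)]}$ is a QAOA circuit of any depth $p\ge k$, with angles in $[0,2\pi]$.

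Besides elementary facts and Hoeffding's inequality, we use Renegar's theorem~\cite{Renegar}. Consider $s$ polynomial equations and inequalities in $k$ real variables, of degree at most $D\ge2$, with integer coefficients of bit length at most $L$. Their solvability can be decided in $L^{O(1)}(sD)^{O(k)}$ bit operations.

\section{Proof of Lemmas~\ref{lem:an} and~\ref{lem:an2}}\label{app:an}
Evolve $h_a$ in the Heisenberg picture, for real $\theta$. Mixer blocks and adjoints of single-qubit channels do not enlarge its support. The clauses commute, so a cost block acts on an operator supported in $S_a^r$ only through clauses meeting $S_a^r$. These lie in $S_a^{r+1}$. The expectation of $h_a$ is therefore unchanged if $H_1$ and $H_2$ are replaced by the sums of their terms inside $S_a^p$. Both sums have norm at most $\Lambda$.

The resulting expression is entire in $\theta$. For Hermitian $H$ with $\|H\|\le\Lambda$ and complex $t$, the map $O\mapsto e^{itH}Oe^{-itH}$ multiplies the operator norm by at most $e^{2\Lambda|\operatorname{Im}t|}$. Adjoint channels are unital and completely positive, so they do not increase that norm. Multiply these bounds and sum over $a$. \qed

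\section{Proof of Theorem~\ref{thm:upper}, with and without Noise}\label{app:upper}
Here $f$ denotes either objective. Put $\xi=\epsilon/(16\sqrt T)$. By Eq.~\eqref{eq:par}, we have $\ell\ge100$, $p\le\sqrt\ell/10$ and $\log(W/\epsilon)\le\ell/100$. Since $\log(2\ell)\le\sqrt\ell$, it follows that
\begin{equation}\label{eq:num}
\log(8B/\epsilon)\le0.14\,\ell,\qquad\log(W/\xi)\le0.2\,\ell .
\end{equation}

\begin{lemma}\label{lem:cheb}
There is a vector $w$ with $\|w\|_2\le B$ such that $P=w^{\mathsf T}\phi$ satisfies $|f-P|\le\xi$ on $\mathcal D$.
\end{lemma}
\begin{proof}
Expand $f=\sum_\alpha a_\alpha\prod_k\mathsf T_{\alpha_k}(x_k)$ and substitute $x_k=(\zeta_k+\zeta_k^{-1})/2$. On $|\zeta_k|=2$ we have $|\operatorname{Im}\theta_k|\le3\pi/4$. Cauchy's estimate and Lemma~\ref{lem:an} or~\ref{lem:an2} give $|a_\alpha|\le2^{2p}We^{3\pi p\Lambda}2^{-\|\alpha\|_1}$. Let $P$ keep the terms with all $\alpha_k<\ell$. The other terms contribute at most
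\[
2p\,2^{4p-\ell}We^{3\pi p\Lambda}\le W2^{19p\Lambda-\ell}\le W2^{-0.8\ell}\le\xi .
\]
Parseval's identity for the Chebyshev measure and $|f|\le W$ give $\|a\|_2\le2^pW$. Finally, $w_\alpha=\ell^pa_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and of the first part of Theorem~\ref{thm:noise}]
\emph{Error.} Energies lie in $[-W,W]$. Apply Hoeffding's inequality conditionally on the past, followed by a union bound. With probability at least $1-2Te^{-M\xi^2/(2W^2)}\ge1-\delta$, we have $|y_t-f(\theta^{(t)})|\le\xi$ for all $t$. On this event $y=\Phi_tw+e$ with $\|e\|_2\le2\xi\sqrt T=B\sqrt\lambda$, and
\[
\mu_t-P=-\lambda\phi^{\mathsf T}A_t^{-1}w+\phi^{\mathsf T}A_t^{-1}\Phi_t^{\mathsf T}e .
\]
Because $\lambda A_t^{-1}\preceq I$ and $\Phi_tA_t^{-1}\Phi_t^{\mathsf T}\preceq I$, the Cauchy--Schwarz inequality bounds each term by $B\sigma_t$. Hence $|\mu_t-P|\le2B\sigma_t$, and the choice of $\theta^{(t)}$ gives
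\begin{equation}\label{eq:inst}
\max P-P(\theta^{(t)})\le4B\sigma_{t-1}(\theta^{(t)})+\epsilon/4 .
\end{equation}
The matrix determinant lemma, the arithmetic--geometric mean inequality and Eq.~\eqref{eq:num} yield
\[
\prod_{t=1}^T\Big(1+\frac{\sigma_{t-1}^2(\theta^{(t)})}{\lambda}\Big)=\det(A_T/\lambda)\le(1+\ell/\lambda)^{\ell^{2p}}<2^T .
\]
So some step has $\sigma_{t-1}(\theta^{(t)})\le\sqrt\lambda$, and the right side of Eq.~\eqref{eq:inst} is then at most $3\epsilon/4$. Passing from $P$ to $f$ costs $2\xi$. Selecting by $y_t$ costs another $2\xi$. The total is at most $\epsilon$.

\emph{Shots.} For $u=\log(W/\epsilon)$, we have $\ell\le101p^2\Lambda(1+u)$ and $(1+u)^k\le k!\,e^{1+u}$. Thus $\ell^{O(p)}\le(2p\Lambda)^{O(p)}(W/\epsilon)^2$, which gives the claimed bound on $TM$.

\emph{Classical work.} Work in the variables $x$. For a rational box and a rational $v$, the inequality $\mathrm{UCB}_t\ge v$ has a solution in the box exactly when
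\[
s\ge0,\qquad s^2=\sigma_{t-1}^2(x),\qquad\mu_{t-1}(x)+2Bs\ge v
\]
has one. This system has $2p+1$ variables, $O(p)$ constraints including the box, and degree at most $4p\ell$. Renegar's theorem decides it in time $\ell^{O(p)}$ times a polynomial in the bit length.

We have $\|\phi(x)-\phi(x')\|_2\le2p\ell^2\|x-x'\|_\infty$ and $\|A_t^{-1}\Phi_t^{\mathsf T}y\|_2\le TW/\lambda$. Also $\sigma_t$ is the norm of a contraction applied to $\phi$. So both the supremum norm and the Lipschitz constant of $\mathrm{UCB}_t$ are at most $\epsilon2^{O(\ell)}$. Bisection finds a feasible $v$ within $\epsilon/8$ of the maximum. Then $O(p\ell)$ halvings of the box, each keeping a feasible half, locate a point within $\epsilon/4$ of the maximum. Its coordinates are dyadic with $O(\ell)$ bits, so the exact linear algebra also fits the stated bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:write}}\label{app:write}
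\subsection{Outline of the Proof Procedure}
We pass through three models of control, each simulated exactly with constant overhead. Lemmas~\ref{lem:echo} and~\ref{lem:cell} show that Maximum Cut QAOA simulates rotations on the colour classes of a graph, while adding only a constant to the cut value. Lemma~\ref{lem:pair} turns these rotations into arbitrary gates on fixed classes of logical qubits. Lemma~\ref{lem:clock} turns the latter into circuits with one free angle per layer. We then give the circuit that writes $x$.

\subsection{Proof Details}
Call a vertex set of a graph $G=(V,E)$ \emph{$k$-definable} if it is obtained from $V$ by at most $k$ Boolean operations and applications of $\odd$.

\begin{lemma}\label{lem:echo}
If $S$ and $S'$ are disjoint and $k$-definable, then for all real $t$ the operators $e^{itX[S]}$ and $e^{itZZ[E(S,S')]}$ are QAOA circuits for $C_G$ whose depth is bounded in terms of $k$ alone.
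\end{lemma}
\begin{proof}
We use an echo identity. Suppose $A=A_++A_-$ with commuting summands, and a Pauli operator $R$ satisfies $RA_\pm R=\pm A_\pm$. Then
\begin{equation}\label{eq:echo}
e^{itA_\pm}=e^{itA/2}\,R\,e^{\pm itA/2}\,R .
\end{equation}
Let $\mathcal P_0=\{V\}$. Obtain the partition $\mathcal P_{i+1}$ by refining $\mathcal P_i$ with all sets $\odd(S)$, $S\in\mathcal P_i$. Its number of parts is bounded in terms of $i$, and each $k$-definable set is a union of parts of $\mathcal P_k$. It suffices to treat single parts, by induction on $i$.

Suppose $e^{itX[S]}$ is available for all $S\in\mathcal P_i$, as it is for $i=0$. At $t=\pi/2$ it gives $\prod_{v\in S}X_v$, which negates $Z_uZ_v$ exactly on the edges leaving $S$. For distinct parts $S,S'$, the edges leaving both form $E(S,S')$. Two nested uses of Eq.~\eqref{eq:echo} therefore give $e^{itZZ[E(S,S')]}$.

Next, $e^{i\pi ZZ[F]/2}$ is the product of $Z_v$ over the vertices of odd degree in $F$. Use these operators in Eq.~\eqref{eq:echo}, with $F=E$ and with each $F=E(S,S')$. They split $X[S]$ by the parity of the total degree and by the parities of the numbers of neighbours in the other parts. These also determine the parity within $S$, so we obtain every part of $\mathcal P_{i+1}$.
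\end{proof}

A \emph{machine of arity $\Delta\ge1$} is a loopless multigraph $Q$ whose vertices and edges are coloured with $K$ colours, with at most $\Delta$ edges of any one colour at any vertex. It has one qubit per vertex, initially in $|+\rangle$. An \emph{instruction} is $e^{itX[S]}$ for a vertex colour class $S$, or $e^{itZZ[F]}$ for an edge colour class $F$.

\begin{lemma}\label{lem:cell}
Let $Q$ be such a machine, and let $P$ be a simple graph on $V(Q)$ of maximum degree at most three. One can efficiently construct a simple graph $G$ with maximum degree at most $\Delta+2$ and $O_K(|V(Q)|+|E(Q)|)$ vertices and edges, an integer $\kappa$, and a map $z$ from cuts of $G$ to cuts of $P$. Each bit of $z$ is the majority of three fixed bits, and:
\begin{enumerate}
\item[(i)] Every $\sigma$ satisfies $\cut_G(\sigma)\le\kappa+\cut_P(z(\sigma))$.
\item[(ii)] For any sequence of $D\ge1$ instructions there is a QAOA circuit of depth $O_K(D)$ whose output $\sigma$ always gives equality in (i), with $z(\sigma)$ distributed as the measured output of the machine.
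\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Put $h=10K+12$ and orient the edges of $Q$. Replace each vertex $u$ by a path $u_0u_1\cdots u_h$, its \emph{spine}. The $5K+4$ vertices $u_2,u_4,\dots,u_{h-4}$ are its \emph{slots}. They have the same roles on every spine:
\begin{itemize}
\item The slot $u_2$ receives a pendant leaf.
\item The next $K$ slots correspond to vertex colours. Only the slot for the colour of $u$ receives a pendant leaf.
\item The next three slots serve $P$. Each edge $uv$ of $P$ becomes an edge between such a slot of $u$ and such a slot of $v$, and no slot is used twice.
\item For each edge colour there are two tail slots and two head slots.
\end{itemize}
For each edge $e=(u,v)$ of $Q$, add a five-cycle with vertices $a_e,a'_e,b'_e,b_e,w_e$ in cyclic order. Join $a_e$ to a tail slot of $u$ and $b_e$ to a head slot of $v$, both for the colour of $e$. Distribute these edges so that every slot receives either none or an odd number. This is possible because a positive even number is a sum of two odd numbers. The size and degree bounds are immediate. Put $\kappa=|E(G)|-|E(P)|-|E(Q)|$, and let $z_u$ be the majority bit of the three slots of $u$ that serve $P$.

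\emph{Proof of (i).} Every five-cycle has an uncut edge. Suppose the three slots disagree on exactly $j$ spines. Each of those spines has an uncut edge. Replacing its one dissenting slot by the majority affects at most one edge of $P$. So $\sigma$ cuts at most $\cut_P(z)+j$ of the edges coming from $P$, and at most $\kappa-j$ other edges.

\emph{Definable sets.} All sets below are $O_K(1)$-definable. Let $\Ev=V\setminus\odd(V)$ be the set of vertices of even degree, and let $U_i=\{u_i:u\in V(Q)\}$. There are four kinds of odd-degree vertex:
\begin{itemize}
\item spine ends, with one neighbour in $\Ev$;
\item occupied slots, with two;
\item pendant leaves, with none;
\item the vertices $a_e$ and $b_e$, with two.
\end{itemize}
Hence $Y=\odd(\Ev)\setminus\Ev$ equals $U_0\cup U_h$. Since $u_2$ has degree three and $u_{h-2}$ has degree two,
\[
U_2=\odd(\odd(Y))\setminus(Y\cup\Ev),\qquad U_1=\odd(U_2)\cap\odd(Y),\qquad U_0=\odd(U_1)\setminus U_2 .
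\]
For $2\le i<h$, the set $U_{i+1}$ equals $\odd(U_i)\setminus U_{i-1}$ if $i$ is odd, and $(\odd(U_i)\cap\Ev)\setminus U_{i-1}$ if $i$ is even.

If $i$ is the slot position for vertex colour $k$, then $U_i\setminus\Ev$ selects the spines of that colour. Repeating $S\mapsto\odd(S)\cap U_j$ for $j=i-1,\dots,0$ defines the set $U_0^k$ of their roots $u_0$. If $i,i'$ are the tail positions for edge colour $k$, then $\mathsf A_k=\odd(U_i\cup U_{i'})\setminus\Ev$ consists of the $a_e$ of that colour. The head positions give the set $\mathsf B_k$ of the $b_e$. The corresponding sets of the $w_e$, $a'_e$ and $b'_e$ are
\[
\mathsf W_k=\odd(\mathsf A_k)\cap\odd(\mathsf B_k)\cap\Ev,\qquad
\mathsf A'_k=(\odd(\mathsf A_k)\cap\Ev)\setminus\mathsf W_k,\qquad
\mathsf B'_k=(\odd(\mathsf B_k)\cap\Ev)\setminus\mathsf W_k .
\]
We omit $k$ to denote the union over colours. Let $U=\bigcup_iU_i$ and $\mathsf R=V\setminus(U\cup\Ev)$.

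\emph{Proof of (ii).} Suppose every vertex of $S'$ is in $|+\rangle$ and has exactly one neighbour in $S$, and $S$ is in a computational basis state. Then
\[
e^{i\pi X[S']/4}\,e^{-i\pi ZZ[E(S,S')]/4}
\]
sets each vertex of $S'$ opposite to that neighbour, up to a phase. Indeed, if the neighbour has $Z=s\in\{\pm1\}$, the Bloch vector moves from $(1,0,0)$ to $(0,s,0)$ and then to $(0,0,-s)$. Let $\mathcal E$ apply this operation successively to the pairs
\[
(U_0,U_1),\dots,(U_{h-1},U_h),\quad(U,\mathsf R),\quad(\mathsf A,\mathsf A'\cup\mathsf W),\quad(\mathsf B,\mathsf B').
\]
By Lemma~\ref{lem:echo}, $\mathcal E$ and its inverse have depth $O_K(1)$.

If the roots hold a string $z$ and all other qubits are in $|+\rangle$, then $\mathcal E$ produces a basis state $\hat z$, up to a phase. In $\hat z$, every slot of $u$ holds $z_u$. For $e=(u,v)$, the vertices $a'_e$ and $w_e$ hold $z_u$, the vertex $b'_e$ holds $z_v$, and $b_e$ holds the complement of $z_v$. So exactly one of the edges $a'_eb'_e$ and $w_eb_e$ is cut. All remaining edges not coming from $P$ are cut. Thus $z(\hat z)=z$ and $\cut_G(\hat z)=\kappa+\cut_P(z)$.

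Store the machine state on the roots. Perform a vertex instruction as $e^{itX[U_0^k]}$, and an edge instruction as $\mathcal E^\dagger e^{itZZ[E(\mathsf A'_k,\mathsf B'_k)]}\mathcal E$. Both leave the other qubits in $|+\rangle$. Apply $\mathcal E$ once more at the end.
\end{proof}

From now on $\Delta\ge2$. A \emph{register} is a set of logical qubits with a list of $O(1)$ subsets and $O(1)$ simple graphs of maximum degree at most $\Delta$. Its size is its number of qubits and edges. A \emph{move} applies one arbitrary single-qubit gate to every qubit of a listed subset, or applies CZ to every edge of a listed graph.

A register may also have \emph{external} qubits, initially in $|+\rangle$, with two further moves. The \emph{read} move adds the parity of two external bits $o,o'$ to a logical bit $j$, for all triples $(j,o,o')$ in a fixed list. In this list the $j$ are distinct, and each external qubit occurs at most $\Delta$ times in each position. The \emph{flip} move applies $iX$ to $o$ controlled on $j$, for all $(j,o)$ in a fixed list of disjoint pairs.

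\begin{lemma}\label{lem:pair}
A register with logical qubits initially in $|0\rangle$ is simulated exactly by a machine of arity $\Delta$ and linear size, with $O(1)$ colours and $O(1)$ instructions per move. The external qubits are vertices of the machine.
\end{lemma}
\begin{proof}
Represent $j$ by two vertices $j',j''$, with logical bit equal to the parity of their bits. The logical Pauli operators are $X_{j''}$ and $Z_{j'}Z_{j''}$. Colour the vertices $j''$ and the edges $j'j''$ according to the listed subsets containing $j$, and use separate colours for the other vertices. Euler angles then give all single-qubit moves. The state $|{+}{+}\rangle$ is a logical $|+\rangle$, which one such move turns into $|0\rangle$.

The operator $D_j=(Z_{j'}-Z_{j''})/2$ is $0$ when the logical bit is zero and $\pm1$ when it is one. So CZ on $j,k$ equals $e^{i\pi D_jD_k}$, a product of four $ZZ$ rotations. After orienting a listed graph, we use four new edge colours for it. Likewise, the read move is $e^{i\pi D_j(Z_o-Z_{o'})/2}$ conjugated by a Hadamard gate on $j$.

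Finally, $\Gamma=e^{i\pi D_jZ_o/2}$ equals $I$ when the logical bit is zero and $\pm iZ_o$ when it is one. Hence $e^{i\pi X_o/4}\Gamma^\dagger e^{-i\pi X_o/4}\Gamma$ equals $I$ and $iX_o$ in the two cases. This is the flip move.
\end{proof}

A \emph{shared-angle circuit} has layers of gates on disjoint qubits. The gates are Hadamard gates, fan-out gates, and phase gates $\operatorname{diag}(1,e^{i\varphi})$. A fan-out gate adds one bit to at most $\Delta$ others. All phase gates in a layer have the same angle. The size is the number of qubits plus the sum of the numbers of qubits on which the gates act.

\begin{lemma}\label{lem:clock}
A shared-angle circuit of size $s$ and depth $D$ is simulated exactly by $O(D)$ moves on a register of size $O(s+D)$. The register does not depend on the angles. Inputs and outputs occupy designated qubits. The qubits not holding inputs start in $|0\rangle$, and those not holding outputs end in a fixed basis state.
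\end{lemma}
\begin{proof}
Replace each qubit by a chain with one member for each gate acting on it. After each layer, insert a layer that swaps every qubit just used with the next member of its chain, if there is one. The depth at most doubles and the size stays $O(s)$. The gates now form five families, each with pairwise disjoint supports: the three original types, and the swaps in odd and in even chain positions.

Let layer $t$ have $g_t$ gates. Add a clock block $\mathsf C_t$ with
\[
n_t=\Big\lceil\max\{1,\max_{t'}g_{t'}2^{-|t-t'|}\}\Big\rceil
\]
qubits. Then $\sum_tn_t=O(s+D)$, and consecutive sizes differ by a factor of at most two. Choose maps $\mathsf C_{t+1}\to\mathsf C_t$ and $\mathsf C_t\to\mathsf C_{t+1}$ that are at most two-to-one. A \emph{tick} on this pair of blocks first adds to each bit of $\mathsf C_{t+1}$ its image in $\mathsf C_t$, and then adds to each bit of $\mathsf C_t$ its image in $\mathsf C_{t+1}$. It sends $(\mathbf 1,\mathbf 0)$ to $(\mathbf 0,\mathbf 1)$ and fixes $(\mathbf 0,\mathbf 0)$. Ticking all pairs with $t$ of a given parity takes $O(1)$ moves, since each half of a tick consists of CZ gates conjugated by Hadamard gates on the targets. Set $\mathsf C_1$ to $\mathbf 1$ and alternate the two parities. At time $t$, exactly the bits of $\mathsf C_t$ are one.

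Give each gate of layer $t$ its own control qubit in $\mathsf C_t$. At time $t$, apply the controlled versions of all gates in all five families, using the angle of layer $t$ for every phase gate. Only layer $t$ acts.

Each family costs $O(1)$ moves. Controlled Hadamard, controlled phase, controlled swap and Toffoli gates have fixed decompositions into CZ and single-qubit gates, in which only the latter depend on the angle. These decompositions run in parallel on disjoint tuples. For a controlled fan-out, compute the product of the clock bit and the source bit into a private ancilla, fan out from the ancilla, and uncompute it. The middle step is CZ on disjoint stars, conjugated by Hadamard gates. The list of subsets and graphs has constant length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:write}]
Put $\Delta=\max\{2,d-2\}$. Trees of fan-out gates make $k$ copies of a bit in size $O(k)$ and depth $O(1+\log k/\log d)$. Conjugating a fan-out gate by Hadamard gates gives a parity gate, so a parity of $k$ bits has the same cost. Let $r$ be the least odd integer at least $8\ln(32N^2)$. Since $N\le mb\le4^b$, we have $r=O(b)$.

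\emph{Step 1: reading digits.} Label the vertices of $G_0$ by distinct pairs $(j,k)$ with $1\le j\le m$ and $0\le k<b$. Put $x_{j,k}=0$ for unused pairs, and set
\[
\varphi_j=\pi\sum_{k=0}^{b-1}x_{j,k}4^{-k}.
\]
Then $4^k\varphi_j\equiv\pi x_{j,k}+e_{j,k}\pmod{2\pi}$ with $0\le e_{j,k}<\pi/3$.

For each vertex $(j,k)$, use $r$ independent sensors. A sensor prepares $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ on $4^k$ qubits by a Hadamard gate and fan-out. There follow $m$ layers. In the $j$th, every qubit of every sensor with first index $j$ receives the phase gate of angle $\varphi_j$. The preparations are then reversed. The first qubit of a sensor, if measured, differs from $x_{j,k}$ with probability $\sin^2(e_{j,k}/2)\le1/4$. Let $\hat x_{j,k}$ be the majority of the $r$ sensor bits. Hoeffding's inequality gives
\[
\Pr[\hat x\ne x]\le Ne^{-r/8}\le1/(32N).
\]

\emph{Step 2: computing majorities.} For a target bit $t$ and sensor bits $y\in\{0,1\}^r$, let $F(t,y)=t\cdot\mathrm{MAJ}(y)$. Let $\chi_S\in\{0,1\}$ be the parity of a subset $S$ of these $r+1$ bits. The Fourier coefficients $\hat F(S)$ lie in $2^{-r-1}\mathbb Z$ and sum to $F(0)=0$. Hence $F=-2\sum_{S\ne\emptyset}\hat F(S)\chi_S$, and
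\[
(-1)^F=\prod_{S\ne\emptyset}\exp(i\pi2^{-r}n_S\chi_S)
\]
for some integers $0\le n_S<2^{r+1}$. Compute $n_S$ copies of each $\chi_S$ from private copies of the bits. Apply the phase gate of angle $\pi2^{-r}$ to all of these parity bits, and uncompute. Conjugating this by a Hadamard gate on $t$ writes the majority into $t$ exactly.

Steps 1 and 2 form a shared-angle circuit of depth $O(m+b/\log d)$ and size at most $L:=2^{C'b}$, for an absolute integer $C'\ge1$. Only its angles depend on $x$.

\emph{Step 3: writing the cut.} Take external qubits $o_{l,v}$, for $1\le l\le L$ and $v\in V(G_0)$. Let $P$ consist of $L$ disjoint copies of $G_0$ on them. Fix a rooted tree on $V(G_0)$, unrelated to $E(G_0)$, with root $v_0$, at most $\Delta$ children per vertex and height $O(1+\log N/\log d)$.

We describe the action on basis states, writing $o_{l,v}$ also for the bit. Before the circuit starts, use the read move to store $o_{l,v}\oplus o_{l,\mathrm{parent}(v)}$ in a circuit input $y_{l,v}$, and leave $y_{l,v_0}=0$. In the circuit, add each $y_{l,v}$ to its children, level by level from the root. This gives $y_{l,v}=o_{l,v}\oplus o_{l,v_0}$. Then make $L$ copies of each $\hat x_v$ and add one to each $y_{l,v}$. After the circuit, flip $o_{l,v}$ controlled on $y_{l,v}$. Its new value is $\hat x_v$ plus the old value of $o_{l,v_0}$. So every copy of $G_0$ holds $\hat x$ or its complement. The flip permutes basis states up to phases, so it does not change the distribution of $\hat x$.

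\emph{Step 4: compiling.} The whole circuit has size $O(LN)$ and depth $O(m+b/\log d)$, which is $O(L)$. Apply Lemmas~\ref{lem:clock}, \ref{lem:pair} and~\ref{lem:cell} in turn, with the non-external machine vertices isolated in $P$. For $d\ge4$, the degree of $G$ is at most $\Delta+2=d$. For $d=3$, each edge colour class of the machine has maximum degree at most two. Split it into three matchings before applying Lemma~\ref{lem:cell}. The arity becomes one, and the degree of $G$ is at most three.

Let $z^l$ be the restriction of $z$ to the $l$th copy of $G_0$. Parts (i) and (ii) of Lemma~\ref{lem:cell} give (a) and (b), and zero angles pad the circuit to any larger depth. The number of colours is absolute, so a sufficiently large absolute constant $C$ satisfies all the stated bounds.
\end{proof}

\section{Proofs of Theorems~\ref{thm:black} and~\ref{thm:white}, with and without Noise}\label{app:lower}
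Assume Pauli noise of strength at most $q\le1/\Lambda$. The case $q=0$ gives the two noiseless theorems, and the general case gives the second part of Theorem~\ref{thm:noise}. Put $m=\lfloor cp\rfloor$ and $b=\lfloor c\log\Lambda\rfloor$. Eq.~\eqref{eq:adm} implies
\begin{equation}\label{eq:mb}
100C\le m\le p\le2^b,\qquad C(m+b/\log d)\le p,\qquad2^{100Cb}\le\Lambda\le n,\qquad mb\ge\tfrac14c^2p\log\Lambda .
\end{equation}
So Lemma~\ref{lem:write} applies at depth $p$. On a block of at most $g$ qubits, some Pauli error occurs with probability at most $6pqg$. If the block Hamiltonian has spectrum in $[0,g]$, its two objectives therefore satisfy
\begin{equation}\label{eq:noise}
|\tilde f-f|\le6pqg^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:black}}
\emph{The family.} Apply Lemma~\ref{lem:write} to the edgeless graph on $N=mb$ vertices. Then $\kappa$ is the maximum cut of $G$. For each of the $A=2^{N-1}$ pairs $a=\{x,\bar x\}$, let $\Pi_a$ project onto the strings $\sigma$ with $z^1(\sigma)\in a$. These projectors act on $3N$ qubits and sum to $I$. Set
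\[
\tau=\frac1{400p^2g},\qquad H_a=C_G+\tau\Pi_a,\qquad J=8/\tau .
\]
Instance $a$ consists of $J$ disjoint copies of $H_a$, padded with idle qubits. By Eq.~\eqref{eq:mb}, $Jg\le2^{(2C+14)b}\le\Lambda\le n$. This gives the bounds on the number of qubits, on $W$ and on the light cones. Moreover $38400p^3g^3\le2^{(3C+19)b}\le\Lambda$, so the right side of Eq.~\eqref{eq:noise} is at most $\tau/16$.

\emph{Any angles succeed on at most two instances.} Let $\psi_a(\theta)$ and $\psi_0(\theta)$ be the noiseless states of one block with cost $H_a$ and $C_G$, respectively. Let $f_a$ be the noiseless objective for $H_a$. Since $\Pi_a$ commutes with $C_G$, telescoping gives
\begin{equation}\label{eq:hyb}
\|\psi_a-\psi_0\|\le2\pi\tau\sum_{j=1}^p\|\Pi_a\psi_0^{(j)}\|\le\zeta:=2\pi p\tau<0.016,
\end{equation}
where $\psi_0^{(j)}$ is the state of the circuit for $C_G$ just before its $j$th cost block.

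At $\theta^x$ with $x\in a$, we have $(\kappa-C_G)\psi_0=0$ and $\|\Pi_a\psi_0\|^2\ge31/32$. Since $0\preceq\kappa-C_G\preceq g$, the loss in cut value is quadratic in $\zeta$:
\[
f_a(\theta^x)\ge\kappa-g\zeta^2+\tau(31/32-2\zeta)\ge\kappa+\tfrac34\tau .
\]
Here we used $g\zeta^2=\pi^2\tau/100$.

If $\theta$ has error at most $1$ on instance $a$, its error on one block is at most $\tau/8$. Its error for $f_a$ is then at most $\tau/4$, so $f_a(\theta)\ge\kappa+\tau/2$. As $C_G\preceq\kappa$, this forces $\|\Pi_a\psi_a(\theta)\|^2\ge1/2$. Hence $\|\Pi_a\psi_0(\theta)\|^2\ge1/2-2\zeta>1/3$. For fixed $\theta$, this holds for at most two values of $a$.

\emph{Shots reveal little.} Compare instance $a$ with the reference instance that has $C_G$ in every block. Fix $\theta$ and a pattern of Pauli errors on one block. Eq.~\eqref{eq:hyb} remains valid with these errors inserted in both circuits. Since $\sum_a\Pi_a=I$, the Cauchy--Schwarz inequality bounds the average over $a$ of $\|\psi_a-\psi_0\|$ by $\zeta A^{-1/2}$. This also bounds the average total variation distance between the measured strings. On a given string, the two energies differ only if $\Pi_a=1$, an event whose reference probability averages to $1/A$.

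Average over the error pattern and sum over the $J$ independent blocks. For every $\theta$, the total variation distance $\delta_a(\theta)$ between one shot of instance $a$ and one reference shot satisfies
\[
\frac1A\sum_a\delta_a(\theta)\le2JA^{-1/2}.
\]
Consider a trainer using at most $S$ shots. Couple its two runs, with the same internal randomness, until their observations first differ. They separate with probability at most $\sum_{t\le S}\mathbb E_0\,\delta_a(\theta^{(t)})$, where $\mathbb E_0$ refers to the reference run and does not depend on $a$. The output of the reference run succeeds for at most two values of $a$. So the success probability, averaged over $a$, is at most $2/A+2SJA^{-1/2}$. Since $2/A\le1/6$, success probability $2/3$ requires
\[
S\ge\frac{\sqrt A}{4J}\ge2^{N/2-(C+17)b}\ge2^{N/4}\ge\Lambda^{c^2p/16},
\]
where the last two inequalities use Eq.~\eqref{eq:mb}. \qed

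\subsection{Proof of Theorem~\ref{thm:white}}
We first recall a standard reduction. Replace each clause $x\vee y\vee z$ by the not-all-equal constraints on $(x,y,s)$ and $(\bar s,z,F)$. Here $s$ is a new variable, and $F$ is one variable shared by all clauses. The new system is invariant under complementing all variables. With $F=0$, its solutions restrict exactly to the satisfying assignments.

Represent each constraint by a triangle, and each variable by a path with two vertices per occurrence. Join each triangle corner to its own vertex of the corresponding path, in an even position for a positive literal and an odd position for a negative one. The resulting graph $G_0$ has maximum degree at most three and size linear in the number of clauses. It has a cut missing exactly one edge per triangle, and no other edge, if and only if the formula is satisfiable. In that case every maximum cut has this form and gives a satisfying assignment. By Eq.~\eqref{eq:mb}, a small absolute $c_1$ ensures that $N=|V(G_0)|\le mb$.

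Apply Lemma~\ref{lem:write} to $G_0$. Output $J=\lfloor n/g\rfloor\ge n/(2g)$ disjoint copies of $G$, padded with isolated vertices. The light-cone size is at most $g\le\Lambda$.

Let $\mathrm{opt}\le3N/2$ be the maximum cut of $G_0$, and put $R=\kappa+L\cdot\mathrm{opt}$. By (a), no cut of $G$ exceeds $R$. By (b), applied to an optimal $x$, the noiseless objective of $G$ reaches at least
\[
R-\frac{L\cdot\mathrm{opt}}{32N}\ge R-\frac L{16}.
\]
Since $96pg^2\le2^{(2C+8)b}\le\Lambda$, Eq.~\eqref{eq:noise} shows that noise lowers this by at most $1/16\le L/16$. Angles with error at most $cn/(p\log\Lambda)$ on the whole graph have error at most
\[
\frac{2cg}{p\log\Lambda}\le\frac{2cCLN}{p\log\Lambda}\le2cCL\le\frac L{16}
\]
on one copy of $G$. The cut $\sigma$ measured on that copy therefore satisfies $\mathbb E[R-\cut_G(\sigma)]\le L/4$. By Markov's inequality, $\cut_G(\sigma)>R-L$ with probability at least $3/4$. In that event, (a) shows that some $z^l(\sigma)$ is a maximum cut of $G_0$. Taking the best of these $L$ cuts gives a satisfying assignment whenever one exists. \qed

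\end{document}
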